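\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wrt}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{\textsc{Which Subsidies Unravel a Coordination Problem?\\ Undecidability under I.I.D.\ Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Planner who subsidizes players in a global game rarely knows how the noise in their signals is distributed. We ask which subsidy schemes induce coordination above a target state, as noise vanishes, for every distribution of i.i.d.\ noise. We construct one finite binary-action coordination game with heterogeneous externalities in which no algorithm can answer this question, even if the noise is known to be symmetric and log-concave. More precisely, start from the distribution-free scheme of Heijmans (2023) and transfer an amount $y\in[0,1]$ per head between two equally large groups. Across games with rational payoffs, the sets of transfers that preserve coordination for all i.i.d.\ noise are exactly the effectively closed sets containing zero. Hence no finite system of polynomial inequalities characterizes noise-independent selection under i.i.d.\ noise, even generically. The worst-case critical state can nevertheless be approximated, and the exact question is decidable if players' independent noise terms may have arbitrary, different densities.
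\end{abstract}

\section{Introduction}

Global games turn a coordination problem with many equilibria into one with a unique prediction. This makes them attractive for policy design, because a Planner can calculate what a subsidy will do. The prediction, however, may depend on the distribution of the noise in players' signals, even as that noise vanishes. A Planner can hardly be expected to know the shape of an infinitesimal error. She would like to know which policies work whatever that shape is.

\citet{heijmans} finds one such policy. His Planner wants all players to choose action 1 whenever the state exceeds a target $\tilde x$, and his players' signal errors are independent and identically distributed. He gives an explicit scheme $s^*$ that does the job in every binary-action game in his class, however heterogeneous the externalities, and for every noise distribution. Call a scheme with this property \emph{noise-proof}. The scheme $s^*$ is singled out by the further requirement that all players switch actions at exactly the same signal. The Planner's original goal does not require this, and she may have distributional or political reasons to pay some players more than $s^*$ and others less. Which schemes can she use? Since subsidies merely shift payoffs, this is the question of when equilibrium selection is noise-independent, posed for i.i.d.\ noise.

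Our main result shows that the question has no finite answer. Start from $s^*$, take an amount $y\in[0,1]$ from each member of one group, and give it to each member of another group of the same size. Let $K$ be the set of transfers that leave the scheme noise-proof. If payoffs are rational, $K$ contains zero and is \emph{effectively closed}: an algorithm can list open intervals that exhaust its complement. We prove that there is no other restriction. Every effectively closed set containing zero arises from some finite game with heterogeneous externalities. Moreover, every transfer outside $K$ is defeated by noise with a symmetric, log-concave density.

Three consequences follow. There is a single game in which no algorithm can decide whether a proposed scheme is noise-proof. There is a game in which the largest safe transfer is an uncomputable number. And once there are sufficiently many players, no criterion built from finitely many polynomial inequalities in the payoffs is necessary and sufficient for noise independence, even if a null set of games is ignored. This covers criteria that ask for the existence of a potential or of suitable weights.

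The proof has two parts. The first is economic. If each of several groups wants to follow the next, and all receive the same subsidy, their switching points are equally spaced whatever the noise. A player who cares about all these groups then samples the unknown distribution function along an arithmetic progression, and his incentive can be made to equal the integral of an essentially arbitrary polynomial in the sampled values. The second part chooses this polynomial. Natural numbers can be written into small ripples on a logistic distribution, and the polynomial has a negative integral only when the ripples spell out a solution of a given Diophantine equation.

Two positive results delimit the theorem. The worst-case critical state can be computed to any accuracy, so the difficulty concerns schemes that leave no slack. And if the Planner knows only that errors are independent, not that they are identically distributed, a finite test decides whether a scheme is safe.

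\vspace{3mm}
\textit{Related literature.}---Global games originate with \citet{cvd}, who show that selection in $2\times2$ games does not depend on the noise. \citet{fmp} prove limit uniqueness under strategic complementarities, show that the selection can depend on the noise, and give sufficient conditions for noise independence based on $p$-dominance and local potentials. \citet{bdh} characterize the selection for a given noise structure and derive further sufficient conditions. Our Lemmas~\ref{lem_unravel} and~\ref{lem_critical} are versions of arguments in these two papers, proved here for completeness.

The closest result is that of \citet{mot}. They allow errors to be correlated across players and characterize the possible selections of a binary-action supermodular game by sequential obedience, a finite system of linear inequalities. Relatedly, \citet{ot} characterize robustness to incomplete information in generic games of this class by monotone potentials. We study the same class of games and show that these characterizations have no counterpart under i.i.d.\ noise.

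On the policy side, \citet{ss} and \citet{lzz} obtain distribution-free prescriptions from the special structure of their payoffs, while \citet{heijmans} obtains one from the symmetry of the targeted strategies. The divide-and-conquer schemes of \citet{segal}, \citet{winter}, and \citet{bw} do not rely on noise at all. These papers exhibit particular schemes that work. We study the set of all of them.

Our method draws on \citet{hn}, who prove that linear inequalities between graph densities are undecidable. From them we take the idea of combining the theorem of \citet{mat} with a penalty that forces real quantities toward integers. The devices by which a game reads a distribution function, and by which a log-concave distribution stores integers, are developed here.

Section~\ref{sec_example} works through a three-player example. Section~\ref{sec_game} sets up the model and Section~\ref{sec_main} states the main result. Section~\ref{sec_analysis} develops the argument, Section~\ref{sec_ext} gives the two positive results, and Section~\ref{sec_concl} concludes. The Appendix contains the proofs.

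\section{A Simple Example}\label{sec_example}

Three players sit on a circle and decide whether to invest. Investing yields the state $x$, costs 1, and returns an additional 1 if one's predecessor invests. Player 1 precedes player 2, who precedes player 3, who precedes player 1. The Planner wants investment at all $x>0$, and the scheme $s^*$ pays each investor $1/2$. Suppose she favors player 1 and offers $(1/2+2y,\,1/2-y,\,1/2-y)$ instead, where $0<y<1/4$.

Let $H$ be the distribution function of the difference between two players' errors. Consider a player whose switching point lies $\theta$ noise units above that of his predecessor. At his switching point, he assigns probability $H(\theta)$ to his predecessor investing. Choose $\theta$ with $H(\theta)=1/2+y$ and place the switching points at $0$, $\theta$, and $2\theta$. At $x=0$, players 2 and 3 are then indifferent, and the incentive of player 1 is
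\[
\tfrac12+2y-H(2\theta)=2H(\theta)-H(0)-H(2\theta).
\]
For noise with a positive density, the sign of this number determines whether the scheme works (Lemma~\ref{lem_unravel} below).

If the noise is log-concave, $H$ is concave on $[0,\infty)$ and the scheme works. Suppose instead that the noise is concentrated, in equal parts, near three equally spaced points. Then $H$ has plateaus near $2/3$ and $8/9$. For $y=0.18$ the step $\theta$ must clear the first plateau, so $H(2\theta)$ is about $8/9$ or more. This exceeds $0.86$, and the scheme fails.

Thus players 2 and 3 lay out equal steps, and player 1 uses those steps to test a property of the noise distribution. Here he tests concavity. With more players he can test far more.

\section{The Game}\label{sec_game}

We use the model of \citet[Section 6.2]{heijmans}. Each player $i\in\{1,\dots,N\}$ chooses $a_i\in\{0,1\}$. Action 0 pays $c_i$. Action 1 pays $x+w_i(a_{-i})+s_i$, where $x$ is the state, $s_i\in\R$ is a publicly announced subsidy, and the externality $w_i:\{0,1\}^{N-1}\to\R$ is weakly increasing. Externalities are heterogeneous in that $w_i$ may depend on which opponents play 1.

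The state has a continuous and strictly positive prior density on $\R$. Player $i$ observes $x+\varepsilon\eta_i$. The errors $\eta_i$ are independent of each other and of $x$, and they have a common distribution $F$. We let $\F$ be the set of all distributions on $[-1/2,1/2]$ that have a density. A distribution in $\F$ is \emph{regular} if its density is continuous on $\R$, symmetric about zero, and log-concave.

The solution concept is iterated elimination of strictly dominated actions, signal by signal. We say that a player \emph{plays} an action at a signal if only that action survives there.

\subsection{Concepts and notation}

\textit{Offsets.} For $z\in\R^N$, let
\begin{equation}\label{eq_v}
v_i(z)=\mathbb{E}\Big[w_i\big((\mathbf 1\{z_j-\eta_j\le z_i-\eta_i\})_{j\ne i}\big)\Big].
\end{equation}
If each player $j$ switches to action 1 at the signal $X+\varepsilon z_j$, then $v_i(z)$ is the externality that $i$ expects at his own switching point, in the limit as $\varepsilon\to0$. It depends on $F$. It is continuous in $z$ because ties have probability zero.

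\textit{Effectively closed sets.} A set $K\subseteq[0,1]$ is effectively closed if it is obtained from $[0,1]$ by removing open intervals with rational endpoints that are listed by an algorithm. The list may be infinite. The Cantor set is an example.

\textit{Semialgebraic sets.} A subset of a Euclidean space is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. By \citet{tarski}, a set defined from such inequalities using quantifiers over real numbers is again semialgebraic, and the truth of such a statement with rational coefficients can be decided by an algorithm.

\textit{Diophantine sets.} Let $\Nat=\{0,1,\dots\}$. We use the Davis--Putnam--Robinson--Matiyasevich theorem \citep{mat,davis} in the following form. If an algorithm lists the set $W\subseteq\Nat^2$, then there are $q\ge2$ and a polynomial $D$ in $q$ variables with integer coefficients such that
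\begin{equation}\label{eq_dprm}
W=\{(\nu_1,\nu_2):\nu\in\Nat^q,\ D(\nu)=0\}.
\end{equation}

\section{Noise-Proof Subsidies}\label{sec_main}

\subsection{The Planner's Problem}

The Planner has a target state $\tilde x$. A scheme $s=(s_i)$ \emph{secures coordination under $F$} if, for every $\delta>0$ and all sufficiently small $\varepsilon$, every player plays 1 at all signals above $\tilde x+\delta$. It is \emph{noise-proof} if it secures coordination under every $F\in\F$. In the language of equilibrium selection, $(1,\dots,1)$ is then selected at all states above $\tilde x$, independently of the i.i.d.\ noise.

The scheme of \citet{heijmans} is
\begin{equation}\label{eq_star}
s_i^*=c_i-\tilde x-v_i(0).
\end{equation}
At $z=0$ the errors rank the players uniformly at random, so $v_i(0)$ does not depend on $F$. Lemma~\ref{lem_unravel} will confirm that $s^*$ is noise-proof.

\subsection{Safe Transfers}

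A vector $d\in\{-1,0,1\}^N$ with $\sum_id_i=0$ describes two groups of equal size. The scheme $s^*+yd$ transfers $y$ per head from one to the other and has the same total as $s^*$.

\begin{theorem}\label{thm_main}
Let $K\subseteq[0,1]$ be effectively closed with $0\in K$. There are a number of players $N$, rational-valued increasing externalities $(w_i)$, and $d\in\{-1,0,1\}^N$ with $\sum_id_i=0$ such that, for all $(c_i)$, all $\tilde x$, and all $y\in[0,1]$:
\begin{itemize}
\item[(i)] If $y\in K$, then $s^*+yd$ is noise-proof.
\item[(ii)] If $y\notin K$, then there are a regular $F$ and $\delta>0$ such that, under $s^*+yd$ and for all sufficiently small $\varepsilon$, every player plays 0 at all signals below $\tilde x+\delta$.
\end{itemize}
\end{theorem}

Proposition~\ref{prop_approx} shows that no other sets $K$ arise from games with rational payoffs. Part (i) covers all noise distributions while part (ii) needs only regular ones, so the theorem applies to every class of distributions in between.

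\begin{corollary}\label{cor_undecidable}
Let $\tilde x=0$. There is a game with rational payoffs such that the following holds for every class $\F'\subseteq\F$ that contains the regular distributions.
\begin{itemize}
\item[(i)] No algorithm decides whether a given rational scheme secures coordination under every $F\in\F'$.
\item[(ii)] The set of schemes that do so is not semialgebraic, nor does it differ from a semialgebraic set by a Lebesgue null set. The same is true of the corresponding set of pairs $(w,s)$, where $w$ ranges over all increasing externalities for the same players.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor_uncomputable}
There are a game with rational payoffs and two equally large groups for which the noise-proof transfers in $[0,1]$ form an interval $[0,\bar y]$, and no algorithm computes $\bar y$ to arbitrary prescribed accuracy.
\end{corollary}

\section{Analysis}\label{sec_analysis}

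We first express the outcome of the global game in terms of offsets. We then build a game whose outcome is decided by the sign of one integral. Finally, we choose the integrand so that this sign detects $K$.

\subsection{Unraveling}

Suppose that, for some offsets, every player is willing to play 1 at his own switching point. Then iterated dominance slides all switching points down together.

\begin{lemma}\label{lem_unravel}
Fix $F\in\F$, a scheme $s$, offsets $z$, a state $\hat x$, and $\delta>0$. For all sufficiently small $\varepsilon$:
\begin{itemize}
\item[(i)] If $\hat x+v_i(z)-c_i+s_i\ge0$ for all $i$, then every player plays 1 at all signals above $\hat x+\delta$.
\item[(ii)] Let $S$ be a nonempty set of players with $z_j\le z_i-1$ for all $i\in S$ and $j\notin S$. If $\hat x+v_i(z)-c_i+s_i\le0$ for all $i\in S$, then every player in $S$ plays 0 at all signals below $\hat x-\delta$.
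\end{itemize}
\end{lemma}

Define the \emph{critical state}
\begin{equation}\label{eq_chi}
\chi(F,s)=\inf_{z\in\R^N}\max_i\,\big(c_i-s_i-v_i(z)\big).
\end{equation}

\begin{lemma}\label{lem_critical}
A scheme $s$ secures coordination under $F\in\F$ if and only if $\chi(F,s)\le\tilde x$.
\end{lemma}

\subsection{Ladder Games}

Let $P$ be a polynomial with rational coefficients in variables $p_{-L},\dots,p_L$, where $L\ge1$, such that $P(u,\dots,u)=0$ for all $u$. For an absolutely continuous distribution function $G$ on $\R$, put
\[
H(\theta)=\int G(t+\theta)\wrt G(t),\qquad
\Phi(G,\theta)=\int P\big((G(t+k\theta))_{|k|\le L}\big)\wrt G(t).
\]
Note that $H(\theta)+H(-\theta)=1$. In the game, $G$ will be the distribution function of $-\eta_i$.

The \emph{ladder game} of $P$ has groups $k=-L,\dots,L$, called rungs, with $\deg P+1$ players each. A player on rung $k$ has $d_i=\sgn k$. If $k\neq0$, his externality is 10 times the fraction of rung $k-\sgn k$ that plays 1. Each outer rung thus follows its inner neighbor.

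Now take a player $i$ on rung 0. Let $N_k$ be the number of his opponents on rung $k$, and let $Y_k$ be the number of them who play 1. Obtain $\hat P(a_{-i})$ from $P$ by replacing each monomial $\prod_kp_k^{e_k}$ with $\prod_k\binom{Y_k}{e_k}/\binom{N_k}{e_k}$. His externality is
\[
w_i(a_{-i})=\sum_{j\ne i}a_j+\beta\hat P(a_{-i}),
\]
where $\beta>0$ is rational and $2\beta\max|\hat P|\le1$. This bound makes $w_i$ increasing.

As in the example, the transfer $y$ spaces the rungs' switching points equally. The step $\theta\ge0$ solves
\begin{equation}\label{eq_step}
H(\theta)=\tfrac12+\tfrac{y}{10}.
\end{equation}
A solution exists for every $y\in[0,1]$, since $H$ is continuous, $H(0)=1/2$, and $H(\infty)=1$.

\begin{lemma}\label{lem_ladder}
Consider the ladder game of $P$ under the scheme $s^*+yd$, where $y\in[0,1]$. Let $F\in\F$ and let $\theta\ge0$ satisfy \eqref{eq_step}.
\begin{itemize}
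\item[(i)] If $\Phi(G,\theta)\ge0$, the scheme secures coordination under $F$.
\item[(ii)] If $\Phi(G,\theta)<0$ and $F$ is regular, there is $\delta>0$ such that, for all sufficiently small $\varepsilon$, every player plays 0 at all signals below $\tilde x+\delta$.
\end{itemize}
\end{lemma}

\subsection{Writing Numbers into Noise}\label{sec_poly}

Fix $K$ as in Theorem~\ref{thm_main}. We construct $P$ in three stages.

\textit{The equation.} If $G$ is logistic, one step multiplies the odds $G/(1-G)$ by a constant $\rho$, and $H(\theta)$ equals
\[
J(\rho)=\int_0^1\frac{\rho u}{1-u+\rho u}\wrt u .
\]
We have $J'>0$, $J(1)=1/2$, and $J(2)=2-2\log2>3/5$. So for each $y\in[0,1]$ there is a unique $\rho_y\in[1,2)$ with $J(\rho_y)=1/2+y/10$. The set $K'=\{\rho_y:y\in K\}$ is compact and contains 1. Let
\begin{equation}\label{eq_W}
W=\Big\{(\nu_1,\nu_2)\in\Nat^2:\ \nu_1\ge2,\ \dist\Big(\frac{\nu_2}{\nu_1},K'\Big)>\frac2{\nu_1}+\frac1{\sqrt{\log\nu_1}}\Big\}.
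\end{equation}
An algorithm can list $W$. Indeed, $y\mapsto\rho_y$ is computable, so one can list rational intervals that exhaust the set of $y\in[0,1]$ at which $|\rho_y-\nu_2/\nu_1|$ exceeds the bound in \eqref{eq_W}. By compactness, the pair lies in $W$ exactly when finitely many of these intervals and of the intervals defining $K$ cover $[0,1]$. Choose $q$ and $D$ as in \eqref{eq_dprm}, and set
\[
Q(p,\rho,\nu)=2D(\nu)^2+(\nu_1\rho-\nu_2)^2+\big(\rho-\tfrac32\big)^2+(4p-2)^2-1 .
\]
Fix the integers
\begin{equation}\label{eq_constants}
m=3q+9,\qquad n=2m,\qquad \kappa=\deg Q+32,\qquad \Lambda=3^{5m\kappa},\qquad M=\kappa+2n .
\end{equation}

\textit{The tape.} In the variables $p_{-n},\dots,p_n$, define
\[
\omega=\prod_{|k|\le n}p_k(1-p_k),\qquad R_k=\frac{p_{k+1}(1-p_k)}{p_k(1-p_{k+1})},\qquad \sigma_k=R_k-R_{k-1}.
\]
When $p_k=G(t+k\theta)$, the number $R_k$ is the growth of the odds over one step. Think of $(\sigma_k)$ as a tape, which is blank for logistic noise. We read it in frames of $m$ cells. Cells $0,1,3$ of a frame are markers, cell 6 signals the first frame, and cells $9,12,\dots,m-3$ are $q$ registers. The markers and registers of the current frame and of the rescaled next frame are
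\begin{align*}
\mu&=(\sigma_0,\sigma_1,\sigma_3), & \xi&=(\sigma_{6+3j})_{j=1}^q,\\
\mu'&=\Lambda^{-1}(\sigma_m,\sigma_{m+1},\sigma_{m+3}), & \xi'&=\Lambda^{-1}(\sigma_{m+6+3j})_{j=1}^q .
\end{align*}
With $|\cdot|$ denoting the Euclidean norm, let
\begin{equation}\label{eq_E}
E=\sigma_0\sigma_1\sigma_3\,|\xi|^2\Big(|\mu'-\mu|^2+\sum_{j=1}^q(\xi_j-2\xi_j')^2(\xi_j-2\xi'_j-\sigma_0)^2\Big).
\end{equation}
The equation $E=0$ is a rule for writing on the tape. If the markers are present and the registers are not empty, the next frame must repeat the markers, magnified by $\Lambda$, and must remove one binary digit from each register, measured in units of $\sigma_0$. On a bounded tape, magnification cannot continue forever. The process can stop only with empty registers, so the registers must have held natural numbers.

\textit{The integrand.} Define
\begin{align*}
A&=\omega^9E, & B&=p_{-1}p_1(1-p_0)^2-(1-p_{-1})(1-p_1)p_0^2,\\
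V&=\omega^5\sigma_0\sigma_1\sigma_3\sigma_6, & U&=V^{2M}\,Q(p_0,R_0,\xi/\sigma_0).
\end{align*}
Each $\omega R_k$ is a polynomial with values in $[0,1]$ on the unit cube, so each $\omega\sigma_k$ is a polynomial with values in $[-1,1]$. It follows that $A$ and $V$ are polynomials. Since $2M>\deg Q$, the factor $\omega^{2M}(\omega\sigma_0)^{2M}$ of $V^{2M}$ clears all denominators of $Q$ with a power to spare. So $U$ is a polynomial that vanishes wherever $V$ does. We also have $B=p_{-1}p_0(1-p_0)(1-p_1)\sigma_0$. Hence, on the open unit cube,
\begin{equation}\label{eq_sizes}
|V|\le|B|\le|\sigma_0|,\qquad |V|\le\min\{1,|\sigma_1|,|\sigma_3|\}.
\end{equation}
Let $\Pi=A^2+B^{10M}$ and $L=2n$. For a positive integer $C$, define
\begin{equation}\label{eq_P}
P(p_{-L},\dots,p_L)=U(p_{-n},\dots,p_n)+C\sum_{|j|\le n}\Pi(p_{j-n},\dots,p_{j+n}).
\end{equation}
This polynomial has rational coefficients and vanishes when all its arguments are equal.

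The term $A^2$ charges for breaking the rule. The term $B^{10M}$ charges for departing from the logistic shape, which ensures that $R_0$ is a reliable reading of $\rho_y$. The only term that can be negative is $U$. With natural numbers in the registers, it is negative only if they certify that $R_0$ lies outside $K'$. The next two lemmas show that the gain from $U$ can never pay for a false certificate, but does pay for a true one.

\begin{lemma}\label{lem_sound}
For all sufficiently large $C$, we have $\Phi(G,\theta)\ge0$ whenever $G$ is an absolutely continuous distribution function and $\theta\ge0$ satisfies \eqref{eq_step} for some $y\in K$.
\end{lemma}

\begin{lemma}\label{lem_complete}
For every $C$ and every $y\in[0,1]\setminus K$, there are a regular $F$ and a step $\theta>0$ satisfying \eqref{eq_step} such that $\Phi(G,\theta)<0$.
\end{lemma}

Fix $C$ as in Lemma~\ref{lem_sound} and take the ladder game of \eqref{eq_P}. Lemmas~\ref{lem_sound} and~\ref{lem_ladder}(i) give part (i) of Theorem~\ref{thm_main}. Lemmas~\ref{lem_complete} and~\ref{lem_ladder}(ii) give part (ii). This proves the theorem.

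\subsection{Discussion}

First, the noise that defeats a scheme is well behaved. The proof of Lemma~\ref{lem_complete} shows that it can be taken arbitrarily close, in total variation, to a logistic distribution.

Second, the schemes involved are simple. They have the same total as $s^*$, treat identical players identically, and differ from $s^*$ through one number. Even so, the safe transfers can form a Cantor set. A transfer can be safe although a smaller one is not.

Third, Corollary~\ref{cor_undecidable}(ii) rules out a whole family of possible characterizations. Conditions such as $p$-dominance, local or monotone potential maximization, and sequential obedience all ask for finitely many real numbers that satisfy polynomial inequalities. They therefore define semialgebraic sets. No condition of this form can be necessary and sufficient under i.i.d.\ noise in games of every size, however ties are treated.

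Fourth, the theorem concerns the set of noise-proof schemes, and some optimization problems over this set remain solvable. The vector $v(z)$ is an average of the vectors generated by fixed rankings of the players, and each ranking is induced by offsets more than one unit apart. By Lemma~\ref{lem_critical}, an unconstrained Planner therefore minimizes total subsidies with the best divide-and-conquer scheme. The obstacle appears when she must evaluate a given proposal or, as in Corollary~\ref{cor_uncomputable}, optimize under constraints on who receives what.

\section{Extensions}\label{sec_ext}

\subsection{Margins of Safety}

Let $\bar\chi(s)=\sup_{F\in\F}\chi(F,s)$ be the worst-case critical state. By Lemma~\ref{lem_critical}, a scheme is noise-proof if and only if $\bar\chi(s)\le\tilde x$.

\begin{proposition}\label{prop_approx}
There is an algorithm that, given a game with rational payoffs, a rational scheme $s$, and a rational $\delta>0$, computes $\bar\chi(s)$ to within $\delta$. Consequently, in such a game and for rational $d$, the set of $y\in[0,1]$ for which $s^*+yd$ is noise-proof is effectively closed and contains 0.
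\end{proposition}

Raising all subsidies by $\delta$ lowers $\bar\chi$ by $\delta$. A Planner who is willing to overpay slightly can therefore certify her policy. What she cannot always learn is whether the overpayment was needed.

\subsection{Heterogeneous Noise}

Suppose now that the errors are independent but that each player has his own distribution $F_i\in\F$, as in \citet{fmp}. Lemmas~\ref{lem_unravel} and~\ref{lem_critical} hold with the same proofs. We identify an action profile with the set of players who play 1.

\begin{proposition}\label{prop_dice}
A scheme $s$ fails to secure coordination under some $(F_i)\in\F^N$ if and only if there are a nonempty set of players $S$ and independent random variables $(T_i)_{i\in S}$, with pairwise disjoint supports of at most $N+1$ points each, such that
\begin{equation}\label{eq_dice}
\tilde x+\mathbb{E}\Big[w_i\big(S^c\cup\{j\in S:T_j<T_i\}\big)\Big]-c_i+s_i<0\qquad\text{for all }i\in S.
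\end{equation}
For each $N$, this condition is semialgebraic in $(w,c,s,\tilde x)$. It is decidable for rational data.
\end{proposition}

When the distributions may differ, each can be simplified while the others are held fixed. Under i.i.d.\ noise this is impossible, because one distribution must serve all players at once.

\section{Concluding Remarks}\label{sec_concl}

Identically distributed noise is what makes the formula of \citet{heijmans} distribution-free. We have shown that the same assumption makes the full set of distribution-free policies undecidable. In binary-action coordination games, noise independence is governed by linear inequalities when errors may be correlated \citep{mot}, by polynomial inequalities when they are only known to be independent, and by no algorithm when they are known to be i.i.d.

Our games are large, and their externalities depend on who plays 1. We do not know how few players suffice. Nor do we know whether the problem is decidable when each externality depends only on the number of opponents who play 1.

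\appendix
\section{Proofs}

\noindent PROOF OF LEMMA~\ref{lem_unravel}
\begin{proof}
(i) Choose $\gamma>0$ with $v_i(z_i-\gamma,z_{-i})\ge v_i(z)-\delta/4$ for all $i$. Say that $X$ is \emph{reached} if, after finitely many rounds of elimination, each player $j$ has only action 1 left at all signals of at least $X+\varepsilon z_j$. Large $X$ are reached, because action 1 is dominant at high signals.

Suppose that $X\ge\hat x+\delta/2$ is reached. Consider player $i$ with a signal of at least $X+\varepsilon(z_i-\gamma)$ at which action 1 is not dominant. For $\varepsilon\le1$, such signals lie in a fixed compact set. The prior is continuous and positive, so the posterior density of $\eta_i$ equals its prior density times $1+o(1)$, uniformly over these signals as $\varepsilon\to0$. Opponent $j$ plays 1 whenever $z_j-\eta_j\le z_i-\gamma-\eta_i$. The expected gain of $i$ from playing 1 is therefore at least
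\[
X+v_i(z_i-\gamma,z_{-i})-c_i+s_i-o(1)\ge\delta/4-o(1).
\]
This is positive for all $\varepsilon$ below a bound that does not depend on $X$. So $X-\varepsilon\gamma$ is reached. By repetition some $X<\hat x+\delta/2$ is reached, which gives the claim once $\varepsilon\max_j|z_j|<\delta/2$.

(ii) For $i\in S$ and $j\notin S$, the inequality $z_j-\eta_j\le z_i-\eta_i$ always holds. So $v_i(z)$ is the expected externality in the game among $S$ in which all outsiders play 1. That game bounds from above the incentives of players in $S$. Apply the argument of (i) to it, with the actions and inequalities reversed.
\end{proof}

\noindent PROOF OF LEMMA~\ref{lem_critical}
\begin{proof}
Write $\chi=\chi(F,s)$. If $\chi\le\tilde x$, then for every $\hat x>\tilde x$ some $z$ satisfies the hypothesis of Lemma~\ref{lem_unravel}(i). So $s$ secures coordination.

Suppose $\chi>\tilde x$, and choose $\alpha>0$ with $\chi-\alpha N>\tilde x$. Since $v$ is bounded and continuous, Brouwer's theorem gives $z$ with $\alpha z_i=c_i-s_i-v_i(z)$ for all $i$. By \eqref{eq_chi}, $\alpha\max_iz_i\ge\chi$. List the offsets in decreasing order. Let $S$ contain the players who come before the first gap larger than 1, or all players if there is no such gap. For $i\in S$,
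\[
c_i-s_i-v_i(z)=\alpha z_i\ge\chi-\alpha N .
\]
Lemma~\ref{lem_unravel}(ii) applies with $\hat x=\chi-\alpha N>\tilde x$. So $s$ does not secure coordination.
\end{proof}

\noindent PROOF OF LEMMA~\ref{lem_ladder}
\begin{proof}
By \eqref{eq_star}, under $s=s^*+yd$ we have
\begin{equation}\label{eq_net}
\tilde x+v_i(z)-c_i+s_i=v_i(z)-v_i(0)+yd_i .
\end{equation}
Give rung $k$ the offset $-k\theta$. The indicator of opponent $j$ in \eqref{eq_v} has mean $H(z_i-z_j)$. So \eqref{eq_net} equals $10H(-\theta)-5+y=0$ on rungs $k>0$ and $10H(\theta)-5-y=0$ on rungs $k<0$.

Let $i$ be on rung 0. Since $H(k\theta)+H(-k\theta)=1$, the sum $\sum_{j\ne i}a_j$ has mean $(N-1)/2$ for every $\theta$. Conditional on $-\eta_i=t$, the counts $Y_k$ are independent binomial variables with success probabilities $p_k=G(t+k\theta)$, and $\mathbb{E}\binom{Y_k}{e}=\binom{N_k}{e}p_k^e$. Hence $v_i(z)=(N-1)/2+\beta\Phi(G,\theta)$. Because $\Phi(G,0)=0$, expression \eqref{eq_net} equals $\beta\Phi(G,\theta)$ on rung 0. Part (i) now follows from Lemma~\ref{lem_unravel}(i).

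For (ii), a regular distribution has a density that is positive on the interior of its support, which is an interval. So $H$ is strictly increasing near $\theta$ and $-\theta$. Change the offset of rung $k$ to $-k\theta-|k|\gamma$, with $\gamma>0$. On the outer rungs, \eqref{eq_net} becomes $10H(-\theta-\gamma)-5+y<0$ or $10H(\theta-\gamma)-5-y<0$. On rung 0 it remains negative for small $\gamma$, by continuity. Lemma~\ref{lem_unravel}(ii) applies to the set of all players with some $\hat x>\tilde x$.
\end{proof}

The next two proofs share some notation. For a function $Z$ of $(p_{-n},\dots,p_n)$, let $Z(t)$ be its value at $p_k=G(t+k\theta)$. Write $R(t)=R_0(t)$ and $\sigma(t)=\sigma_0(t)$, so that $\sigma_k(t)=\sigma(t+k\theta)$. Let $\Sigma(t)=\sum_{|j|\le n}G(t+j\theta)$. Translating the variable of integration in each penalty term of \eqref{eq_P} gives
\begin{equation}\label{eq_Phi}
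\Phi(G,\theta)=\int U(t)\wrt G(t)+C\int\Pi(t)\wrt\Sigma(t).
\end{equation}

\noindent PROOF OF LEMMA~\ref{lem_sound}
\begin{proof}
Suppose that $y\in K$, that \eqref{eq_step} holds, and that $\Phi(G,\theta)<0$. We derive a contradiction for large $C$. All implicit constants depend only on $D$ and the integers in \eqref{eq_constants}. They do not depend on $C$, $G$, $\theta$, or $y$.

\emph{Step 1: the penalties are small everywhere.} Since $G$ has total mass one, \eqref{eq_Phi} gives a point $t_0$ with $-U(t_0)>C\int\Pi\wrt\Sigma\ge0$. Then $V(t_0)\ne0$, so $\theta>0$, $\omega(t_0)>0$, and $\sigma(t_0)\ne0$. After an affine change of variable we may assume $t_0=0$ and $\theta=1$. As $Q\ge-1$, we obtain
\begin{equation}\label{eq_point}
Q\big(G(0),R(0),\xi(0)/\sigma(0)\big)<0,\qquad C\int\Pi\wrt\Sigma<V(0)^{2M}.
\end{equation}

Let $C_1$ bound the partial derivatives of $A$ and $B$ on the unit cube. For $Z\in\{A,B\}$, the function $Z(t)$ is absolutely continuous, tends to zero as $t\to-\infty$, and satisfies $|Z'|\le C_1\Sigma'$ almost everywhere. Integrating the derivative of $Z^{r+1}$ gives
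\[
\sup_t|Z(t)|^{r+1}\le(r+1)C_1\int|Z|^r\wrt\Sigma\qquad(r=1,2,\dots).
\]
With $C_2=(10M+1)C_1$, both $\sup|A|^3$ and $\sup|B|^{10M+1}$ are therefore at most $(C_2/C)V(0)^{2M}$. By \eqref{eq_sizes}, $|V(0)|\le\sup|B|$, and so $|V(0)|^{8M+1}\le C_2/C$.

Define $h$ by $|V(0)|=e^{-30h}$. We have shown that $h$ is as large as we wish if $C$ is large, and we use this freely below. For $C\ge C_2$, and since $2M/(10M+1)>1/6$,
\begin{equation}\label{eq_sup}
\sup_t|A(t)|\le e^{-20Mh},\qquad \sup_t|B(t)|\le e^{-5h}.
\end{equation}

\emph{Step 2: the odds grow steadily.} Let $\ell=\log(G/(1-G))$ and $\lambda(t)=\ell(t+1)-\ell(t)=\log R(t)$. Write $\lambda_0=\lambda(0)$. The first inequality in \eqref{eq_point} gives $1/4<G(0)<3/4$ and $R(0)<5/2$. Hence $|\ell(0)|<2$ and $0\le\lambda_0<1$.

Suppose that $|\ell|\le h$ at $t$ and at $t-1$. Write $B(t)=B_+-B_-$ for the two products that define $B$. Their sum is a convex combination, with weights $p_1$ and $1-p_1$, of two products of three numbers that are each at least $e^{-h}/2$. So $B_++B_-\ge e^{-3h}/8$, and \eqref{eq_sup} gives $|B_+-B_-|\le8e^{-2h}(B_++B_-)$. Both products are therefore positive, and
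\begin{equation}\label{eq_second}
|\lambda(t)-\lambda(t-1)|=|\log(B_+/B_-)|\le e^{-h}.
\end{equation}
By symmetry, \eqref{eq_second} also holds if $|\ell|\le h$ at $t$ and at $t+1$. Induction outward from the points 0 and 1 yields
\begin{equation}\label{eq_linear}
|\ell(k)-\ell(0)-k\lambda_0|\le k^2e^{-h}\quad\text{and}\quad|\ell(k)|\le h\qquad\text{for integers }|k|\le h/2 .
\end{equation}
Since $\ell$ is monotone, $|\ell(t)|\le h$ for all real $|t|\le h/2-1$. So \eqref{eq_second} holds for all real $|t|\le h/3$. In particular, for integers $0\le k\le h/3$, both $R(k)$ and $R(k-1)$ lie in $[1,3]$, and
\begin{equation}\label{eq_bounds}
|\sigma(k)|\le2,\qquad \omega(k)\ge(e^{-h}/4)^{2n+1}.
\end{equation}

\emph{Step 3: the registers are close to natural numbers.} Let $\tau=e^{-\kappa h}$ and $I=\lfloor h/(4m)\rfloor$. For $0\le i\le I$, put $\mu^i=\Lambda^{-i}\mu(im)\in\R^3$ and $\xi^i=\Lambda^{-i}\xi(im)\in\R^q$. By \eqref{eq_sup}, \eqref{eq_bounds}, and $M=\kappa+2n$,
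\[
|E(im)|\le(4e^h)^{18n+9}e^{-20Mh}\le\tau^{20}.
\]
Substitute into \eqref{eq_E} and drop the powers of $\Lambda^i$, which are at least 1. For $i<I$ this gives
\begin{equation}\label{eq_rule}
|\mu_1^i\mu_2^i\mu_3^i|\,|\xi^i|^2\Big(|\mu^{i+1}-\mu^i|^2+\sum_j(\xi_j^i-2\xi_j^{i+1})^2(\xi_j^i-2\xi_j^{i+1}-\mu_1^i)^2\Big)\le\tau^{20}.
\end{equation}
Since $I\ge h/(5m)$, we have $|\xi^I|\le2\sqrt q\,\Lambda^{-I}\le2\sqrt q\,3^{-\kappa h}\le\tau$. Let $i^*\le I$ be the first index with $|\xi^{i^*}|\le\tau$.

We claim that $|\mu^i-\mu^0|\le i\tau^2$ for all $i\le i^*$. Suppose this holds for some $i<i^*$. By \eqref{eq_sizes}, each coordinate of $\mu^0$ has absolute value at least $e^{-30h}\ge2\tau$. As $I\tau^2\le\tau$, each coordinate of $\mu^i$ has absolute value at least $\tau$. Also $|\xi^i|>\tau$. The large bracket in \eqref{eq_rule} is therefore at most $\tau^{15}$. In particular $|\mu^{i+1}-\mu^i|\le\tau^2$, which proves the claim by induction.

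The same bound on the bracket shows that, for $i<i^*$ and each $j$, the number $\xi_j^i-2\xi_j^{i+1}$ is within $\tau$ of 0 or of $\mu_1^i$. Since $\mu_1^0=\sigma(0)$, there is a digit $e_{ij}\in\{0,1\}$ with
\[
|\xi_j^i-2\xi_j^{i+1}-e_{ij}\sigma(0)|\le2\tau .
\]
Let $\nu_j=\sum_{i<i^*}2^ie_{ij}$. Then $\nu\in\Nat^q$ and $\nu_j<2^I\le e^h$. Multiplying the last display by $2^i$ and summing over $i<i^*$ gives $|\xi_j^0-\nu_j\sigma(0)|\le3\cdot2^I\tau\le e^h\tau$. As $|\sigma(0)|\ge e^{-30h}$,
\[
|\xi_j(0)/\sigma(0)-\nu_j|\le e^{(31-\kappa)h}=e^{-(\deg Q+1)h}.
\]
On the segment between these points, the gradient of $Q$ is $O(e^{h\deg Q})$. So \eqref{eq_point} implies $Q(G(0),R(0),\nu)<1$. Because $D(\nu)$ is an integer, this forces $D(\nu)=0$ and $|\nu_1R(0)-\nu_2|\le2$. Thus $(\nu_1,\nu_2)\in W$, and \eqref{eq_W} gives
\begin{equation}\label{eq_far}
\dist(R(0),K')>(\log\nu_1)^{-1/2}\ge h^{-1/2}.
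\end{equation}

\emph{Step 4: $R(0)$ reveals the transfer.} Since $1\in K'$, \eqref{eq_far} implies $\lambda_0\ge h^{-1/2}/2$. Let $k=\lfloor h/4\rfloor$ and $t\in[0,1]$. By \eqref{eq_second},
\[
\ell(t+k)-\ell(t)=k\lambda(t)+O(h^2e^{-h}).
\]
By monotonicity, the left side lies between $\ell(k)-\ell(1)$ and $\ell(k+1)-\ell(0)$. By \eqref{eq_linear} it equals $k\lambda_0+O(1)$. Hence $\lambda(t)=\lambda_0+O(1/h)$ on $[0,1]$, and by \eqref{eq_second} the same holds on $[-k,k]$. On that interval, therefore,
\[
G(t+1)=\frac{R(0)G(t)}{1-G(t)+R(0)G(t)}+O(1/h).
\]
By \eqref{eq_linear}, the mass of $G$ outside $[-k,k]$ is $O(e^{-k\lambda_0})=O(1/h)$. Integrating with respect to $G$ gives $H(1)=J(R(0))+O(1/h)$. But $H(1)=J(\rho_y)$ by \eqref{eq_step}, and $J'$ is bounded away from zero on $[1,3]$. So $|R(0)-\rho_y|=O(1/h)$. Since $\rho_y\in K'$, this contradicts \eqref{eq_far} for large $h$.
\end{proof}

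\noindent PROOF OF LEMMA~\ref{lem_complete}
\begin{proof}
As $y\notin K$ and $0\in K$, the number $\rho_y$ lies in $(1,2)$ at a positive distance from $K'$. Take $\nu_1$ large and let $\nu_2$ be an integer nearest to $\nu_1\rho_y$. Then $(\nu_1,\nu_2)\in W$, so the pair extends to a zero $\nu\in\Nat^q$ of $D$. Choose $I$ with $\nu_j<2^I$ for all $j$.

\emph{Step 1: the tape.} Define $(b_k)_{k\in\mathbb Z}$ by $b_6=1$, by
\[
b_{im}=b_{im+1}=b_{im+3}=\Lambda^i,\qquad b_{im+6+3j}=\Lambda^i\lfloor\nu_j/2^i\rfloor\qquad(0\le i\le I,\ 1\le j\le q),
\]
and by $b_k=0$ otherwise. Let $k_1=(I+1)m$. Let $\rho$ range over a compact interval in $(1,2)$ that has $\rho_y$ in its interior. For $\alpha$ near zero, put
\[
r_k(\alpha,\rho)=\begin{cases}\rho+\alpha\sum_{j\le k}b_j&\text{if }k<k_1,\\ r^*&\text{if }k_1\le k<k_1+3,\\ \rho&\text{if }k\ge k_1+3,\end{cases}
\]
where $r^*>0$ is determined by $\prod_k(r_k/\rho)=1$. Each $r_k$ is smooth in $(\alpha,\rho)$ and equals $\rho$ at $\alpha=0$. The tape $\sigma_k=r_k-r_{k-1}$ equals $\alpha b_k$ except at $k_1$ and $k_1+3$. Since $m$ is a multiple of 3, its nonzero cells lie in $3\mathbb Z\cup\{im+1:0\le i\le I\}$. So the only possible pairs of adjacent nonzero cells are $(im,im+1)$ with $0\le i\le I$.

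It follows that the marker product $\sigma_k\sigma_{k+1}\sigma_{k+3}$ vanishes unless $k=im$ with $0\le i\le I$. At these positions the bracket in \eqref{eq_E} vanishes if $i<I$, and the registers vanish if $i=I$. Thus $E=0$ at every position. Because $b_{im+6}=0$ for $i\ge1$, we also have $V=0$ at every position except $k=0$.

On the reversed tape, a nonzero marker product would require $\sigma_k\sigma_{k-1}\sigma_{k-3}\ne0$ for some $k$. Then $k=im+1$, but $\sigma_{im-2}=0$. So $E=V=0$ at every position of the reversed tape.

\emph{Step 2: the distribution.} Let $\psi\ge0$ be smooth, not identically zero, and compactly supported in $(0,1/2)$. For small $\zeta>0$, define
\[
\varphi(t+k)=\sum_{j<k}\log\frac{r_j(\zeta\psi(t),\rho)}{\rho}\qquad(t\in[0,1),\ k\in\mathbb Z).
\]
By the choice of $r^*$, the function $\varphi$ vanishes outside $[0,k_1+3]$. It is smooth, and it is $O(\zeta)$ together with its first three derivatives, uniformly in $\rho$. Put
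\[
\ell(t)=t\log\rho+\varphi(t)-\varphi(-t),\qquad G=1/(1+e^{-\ell}),\qquad\theta=1 .
\]
At $\zeta=0$ the function $G$ is logistic, with $\ell'=\log\rho>0$ and $(\log G')''=-2(\log\rho)^2G(1-G)<0$. The perturbation is confined to a fixed compact set. So for small $\zeta$, the function $G$ is a distribution function with a smooth, positive, log-concave density. This density is symmetric because $\ell$ is odd.

The value $H(1)$ is continuous in $\rho$ and equals $J(\rho)+O(\zeta)$. By the intermediate value theorem, we can choose $\rho=\rho_y+O(\zeta)$ so that \eqref{eq_step} holds.

\emph{Step 3: the sign of $\Phi$.} For $t\in[0,1/2]$ and $k\in\mathbb Z$ we have $\varphi(-t-k)=0$, and so $R(t+k)=r_k(\zeta\psi(t),\rho)$. The sequence $(\sigma(t+k))_k$ is thus the tape of Step 1 with $\alpha=\zeta\psi(t)$. Since $\ell$ is odd, $\sigma(-t)=-\sigma(t)$ for all $t$. So for $t\in[-1/2,0]$ the sequence is a reversed tape, up to sign. Hence $A(t)=0$ for all $t$, and $U(t)=0$ unless $\psi(t)>0$.

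Where $\psi(t)>0$, we have $\xi(t)/\sigma(t)=\nu$, $R(t)=\rho_y+O(\zeta)$, and $G(t)\in[1/2,2/3]$. There,
\[
Q\le\tfrac14+\tfrac14+\tfrac49-1+O(\zeta)=-\tfrac1{18}+O(\zeta),\qquad V(t)=\omega(t)^5(\zeta\psi(t))^4 .
\]
On $[0,1/2]$, both $\omega$ and $G'$ stay bounded away from zero as $\zeta\to0$. So $\int U\wrt G\le-c\,\zeta^{8M}$ for some $c>0$ and all small $\zeta$. By \eqref{eq_sizes}, $|B|\le|\sigma|=O(\zeta)$ everywhere, and $\Sigma$ has total mass $2n+1$. Now \eqref{eq_Phi} gives
\[
\Phi(G,1)\le-c\,\zeta^{8M}+O(\zeta^{10M}),
\]
which is negative for small $\zeta$. Fix such a $\zeta$.

\emph{Step 4: bounded support.} Multiply the density by $\max\{0,1-t^2/T^2\}$ and normalize. The resulting distribution $G_T$ has a continuous, symmetric, log-concave density, and it converges to $G$ in total variation as $T\to\infty$. Let $\theta_T$ solve \eqref{eq_step} for $G_T$. The function $H$ of $G$ is strictly increasing, so $\theta_T\to1$. Hence $\Phi(G_T,\theta_T)\to\Phi(G,1)<0$. Take $T$ large and divide both the noise and the step by $2T$. This changes neither \eqref{eq_step} nor $\Phi$, and it yields a regular distribution.
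\end{proof}

\noindent PROOF OF COROLLARIES~\ref{cor_undecidable} AND~\ref{cor_uncomputable}
\begin{proof}
Number the Turing machines $k=1,2,\dots$ and let
\[
K=\{0\}\cup\{1/k:\text{machine $k$ never halts on empty input}\}.
\]
This set is effectively closed: remove all intervals $(1/(k+1),1/k)$, and remove a small interval around $1/k$ when machine $k$ halts. Take the game of Theorem~\ref{thm_main} with rational $c_i$. The rational scheme $s^*+d/k$ secures coordination under every $F\in\F'$ if and only if machine $k$ never halts. This proves Corollary~\ref{cor_undecidable}(i).

Let $\mathcal S$ be either of the sets in part (ii). The function $\sup_{F\in\F'}\chi$ is Lipschitz in $(w,s)$, and it falls by $\delta$ when all subsidies rise by $\delta$. Every increasing $w$ is a limit of strictly increasing ones. By Lemma~\ref{lem_critical}, $\mathcal S$ is therefore the closure of its interior. So $\mathcal S$ consists of exactly those points all of whose neighborhoods meet $\mathcal S$ in positive measure. A semialgebraic set $Z$ differs from its interior by a null set. If $\mathcal S$ differed from $Z$ by a null set, it would thus equal the closure of the interior of $Z$, and so be semialgebraic. Then $K$ would be a finite union of points and intervals. But $K$ is countably infinite.

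For Corollary~\ref{cor_uncomputable}, let $\bar y=1-\sum_{k\text{ halts}}4^{-k}$. This number is the limit of a computable nonincreasing sequence of rationals, so $K=[0,\bar y]$ is effectively closed and Theorem~\ref{thm_main} applies. Arbitrarily accurate approximations of $\bar y$ would determine the base-4 digits of $1-\bar y$, all of which are 0 or 1, and so would decide the halting problem.
\end{proof}

\noindent PROOF OF PROPOSITION~\ref{prop_approx}
\begin{proof}
Let $\Omega=\max_i(\max w_i-\min w_i)$. Formulas \eqref{eq_v} and \eqref{eq_chi} also make sense for distributions with atoms. The integrand in \eqref{eq_v} is monotone in each error and varies by at most $\Omega$. Changing the distribution of one error from $F$ to $\hat F$ therefore changes $v_i(z)$ by at most $\Omega\sup|F-\hat F|$. Changing all $N$ gives
\[
|\chi(F,s)-\chi(\hat F,s)|\le N\Omega\sup|F-\hat F| .
\]
For $\mathbf t=(t_1<\dots<t_k)$ in $(-1/2,1/2)$, let $F_{\mathbf t}$ be the uniform distribution on these $k$ points. If $F(t_j)=(j-1/2)/k$ for all $j$, then $\sup|F-F_{\mathbf t}|\le1/k$. Every $F\in\F$ is matched in this way with some $\mathbf t$, and every $\mathbf t$ with some $F\in\F$. So $\bar\chi(s)$ is within $N\Omega/k$ of $\sup_{\mathbf t}\chi(F_{\mathbf t},s)$. Under $F_{\mathbf t}$, the value $v_i(z)$ is a rational number determined by finitely many linear inequalities in $(\mathbf t,z)$. Tarski's algorithm therefore computes this supremum.

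For the second claim we may take $\tilde x=0$, by \eqref{eq_star}. The function $y\mapsto\bar\chi(s^*+yd)$ is Lipschitz with constant $\|d\|_\infty$. List the interval $(y-r,y+r)$ whenever $y$ and $r>0$ are rational and the algorithm certifies $\bar\chi(s^*+yd)>r\|d\|_\infty$. These intervals cover exactly the transfers that are not noise-proof. The transfer $y=0$ is noise-proof by Lemma~\ref{lem_unravel}(i) with $z=0$.
\end{proof}

\noindent PROOF OF PROPOSITION~\ref{prop_dice}
\begin{proof}
Suppose that $s$ fails under $(F_i)$. The proof of Lemma~\ref{lem_critical} gives $S$ and $z$ such that the atomless variables $T_i=z_i-\eta_i$ satisfy \eqref{eq_dice}. We replace them one at a time; \citet{bht} use a similar reduction for games with shared dice. Holding the other laws fixed, the vector of expectations in \eqref{eq_dice} equals $\mathbb{E}\Psi(T_i)$ for a bounded measurable $\Psi:\R\to\R^S$. This mean lies in the convex hull of $\Psi(Z)$ for any set $Z$ that contains $T_i$ with probability one. Let $Z$ exclude the finitely many points already used for other players. By Carath\'eodory's theorem, a distribution on at most $N+1$ points of $Z$ gives the same vector. After $|S|$ replacements, the variables have the required form.

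Conversely, suppose that \eqref{eq_dice} holds. Rescale so that all support points lie in $(-1/2,1/2)$, and spread their masses over small disjoint intervals. This does not change the distribution of the ranking. For $i\in S$, let $F_i$ be the law of $-T_i$ and set $z_i=0$. For $j\notin S$, choose any $F_j$ and set $z_j=-1$. Lemma~\ref{lem_unravel}(ii) applies with some $\hat x>\tilde x$, so $s$ fails.

There are finitely many choices of $S$ and of the order of the support points. For each choice, \eqref{eq_dice} is a system of polynomial inequalities in the probabilities of these points and in $(w,c,s,\tilde x)$. The remaining claims follow from Tarski's theorem.
\end{proof}

\end{document}
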